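# Limits of Point-wise IQCs in Output Feedback Control with Slope-Restricted Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the uncertainty that point-wise integral quadratic constraints (IQCs) can certify in the moving horizon estimation (MHE) framework of Guo and Streif. Consider an IQC that holds for all $L$-Lipschitz gradient maps on $\mathbb R^p$ vanishing at the origin, and whose filter has memory $\nu$. Suppose that it certifies robust detectability, with the uncertainty output treated as a free variable, and that the state feedback loop is differentiable at the origin. Then $L$ is at most $8\nu+4$ times the small-gain margin of the linearized loop. For $\nu\ge1$, the best factor is exactly
$$C_\nu=\max\Big\{\sqrt{2\nu+1},\ \cot\frac{\pi}{2\nu+2}\Big\}$$
if the IQC remains valid when the dimension is doubled, or if the loop has $p\ge2$ identical decoupled channels. For linear plants and stable filters, a corresponding bound holds for every causal estimator certified by dissipativity. In contrast, a finite-horizon IQC with a single delay achieves arbitrarily large factors.

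## I. Introduction

Output feedback control under non-parametric uncertainty requires a description of the uncertainty that an estimator can use. IQCs [2] provide such descriptions. In moving horizon schemes it is convenient to have an IQC that holds at every time step, because it can then be summed over any window. Point-wise IQCs with storage are used for predictive control in [3]. Guo and Streif [1] base their notion of robust detectability and their MHE scheme on an exponentially weighted version. They allow any linear filter and any quadratic form, and they suggest lengthening the filter to reduce conservatism [1, Remark 4.5]. They also caution that point-wise IQCs may be more restrictive than the finite-horizon IQCs of [4], see [1, Remark 3.2]. Neither effect is quantified there.

Several limitations are known for O'Shea–Zames–Falb (OZF) multipliers. These include phase bounds [5], [6] and the identification of the OZF test with stability under lifting to higher dimensions [7]. Such results do not cover general point-wise IQCs. Indeed, Kharitenko [8] characterizes all quadratic constraints for scalar monotone nonlinearities on a finite window, and shows that they certify a loop for which no OZF multiplier exists. The lifting approach of [9] also uses finite windows, but its Lyapunov functions contain values of the potential. To the best of our knowledge, no plant-independent bound is known for point-wise IQCs with arbitrary filters and forms.

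Our proofs use convex interpolation [10]–[12] and the estimate behind Asplund's observation that a planar rotation by at most $\pi/n$ is $n$-cyclically monotone [13]. Rotating trajectories also serve as obstructions in [7], [14], where a whole periodic orbit is interpolated by one nonlinearity. Here only a short piece of the orbit has to be interpolated. The obstruction therefore applies even to loops that are robustly stable.

*Contributions and outline:* We consider IQCs that are valid for a whole class of slope-restricted gradient maps (Section II). Section III shows that any such point-wise IQC remains true when only its last $\nu+1$ samples are consistent with the class. Nonzero filter poles do not increase $\nu$. Section IV derives the bound $8\nu+4$ for the verification of robust detectability, and the bound $C_\nu$ under either of the two additional assumptions in the abstract. Section V treats arbitrary nonlinear estimators for linear plants. Section VI shows that $C_\nu$ is best possible. It also gives oscillators with $p\ge2$ channels for which a point-wise IQC must span a full period, although a finite-horizon IQC needs only one delay. Our bounds restrict what can be certified and do not assert instability. They do not depend on the stability theorem of [1].

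*Notation:* We write $\|x\|_P^2=x^*Px$, and $\operatorname{col}$ and $\operatorname{diag}$ for vertical and diagonal stacking. A superscript $+$ denotes the value at the next time step. The imaginary unit is $\mathrm i$, and $\mathbb C^p$ is identified with $\mathbb R^{2p}$ through real and imaginary parts. For a stable transfer matrix $G$, $\|G\|_\infty$ is the maximum of its spectral norm on the unit circle.

## II. Problem Setup

As in [1], consider
$$x^+=f(x,w,d,u),\quad y=h(x,w,d,u),\quad v=g(x,w),\quad d=\Delta(v),\tag{1}$$
with a given controller $u=\kappa(\hat x)$ acting on an estimate $\hat x$. Here $v,d\in\mathbb R^p$, the disturbance $w=0$ is admissible, and the origin is an interior point of the state domain. We assume $f(0,0,0,\kappa(0))=0$ and $g(0,0)=0$.

For $L>0$, let $\mathcal D_p(L)$ be the class of $L$-Lipschitz gradient maps $\Delta:\mathbb R^p\to\mathbb R^p$ with $\Delta(0)=0$. For $p=1$, these are all functions through the origin with slopes in $[-L,L]$. Other slope intervals are reduced to this case by absorbing their midpoint into the plant and the filter. For $p>1$, the gradient property is also used in the proof of [1, Lemma 4.4].

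An IQC is specified by symmetric matrices $M,Z$, a rate $\rho\in(0,1)$ and a filter
$$\psi^+=A_\Psi\psi+B_\Psi\operatorname{col}(v,d),\qquad z=C_\Psi\psi+D_\Psi\operatorname{col}(v,d).\tag{2}$$
We associate with it the quadratic form
$$q(\psi,v,d):=z^\top Mz-\psi^\top Z\psi+\rho^{-2}(\psi^+)^\top Z\psi^+,$$
and write $q_k=q(\psi_k,v_k,d_k)$.

**Definition 2.1.** These data form a *point-wise IQC for* $\mathcal D_p(L)$ if $q_k\ge0$ for all $k$, all $\Delta\in\mathcal D_p(L)$ and all sequences $v$, where $\psi_0=0$ and $d_k=\Delta(v_k)$.

Let $\mathcal R$ be the reachable subspace of $(A_\Psi,B_\Psi)$. The *memory* $\nu$ of the IQC is the multiplicity of the root $0$ in the minimal polynomial of $A_\Psi|_{\mathcal R}$.

The IQC is *liftable* if two copies of the filter, with the form $q(\psi,v,d)+q(\psi',v',d')$, give a point-wise IQC for $\mathcal D_{2p}(L)$.

The memory never exceeds the filter order. The standard examples store the last $\nu$ samples, have memory $\nu$, and use
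$$q_k=\sum_{j,l=0}^{\nu}W_{jl}\,(Lv_{k-j}+d_{k-j})^\top(Lv_{k-l}-d_{k-l})\tag{3}$$
with a doubly hyperdominant matrix $W$. They are valid in every dimension [15] and hence liftable. The multipliers of [1, Lemma 4.4] are of this type.

Put $\theta=\operatorname{col}(x,\psi)$ and $\chi=\operatorname{col}(\theta-\tilde\theta,\theta)$. Tildes refer to a second copy of the plant and filter with the same input $\kappa(\hat x)$.

**Definition 2.2.** An IQC *certifies robust detectability* if there are $P\succ\operatorname{diag}(0,\rho^{-2}Z)$ and $\widehat M,Q,Q_0,R,R_0\succeq0$ such that
$$\begin{aligned}(\chi^+)^\top P\chi^+\le{}&\rho^2\chi^\top P\chi+\|w\|_{Q_0}^2+\|w-\tilde w\|_Q^2+\|y-\tilde y\|_R^2\\&+\|\hat x-\tilde x\|_{R_0}^2+\|\tilde z\|_{\widehat M}^2-z^\top(M+\widehat M)z\end{aligned}\tag{4}$$
for all $\theta,\tilde\theta,\hat x,w,\tilde w,d,\tilde d$ in their domains.

This is the inequality of [1, Definition 3.3] in the form established by the linear matrix inequalities of [1, Proposition 4.2]. The variable $d$ is free, so information about $\Delta$ enters only through the IQC. Our goal is to determine how large $L$ can be for a given memory.

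## III. Memory of Point-wise IQCs

Call a finite family of pairs $(v_j,d_j)$ *interpolable* if it lies on the graph of some $\Delta\in\mathcal D_p(L)$. We always adjoin the pair $(0,0)$. A *cycle* is a cyclically ordered subfamily. After numbering its members $1,\dots,n$, with indices modulo $n$, put $\delta v_j=v_j-v_{j-1}$, define $\delta d_j$ likewise, and set
$$\begin{aligned}\Gamma&:=\sum_j(Lv_j+d_j)^\top(L\,\delta v_j-\delta d_j)\\&=\frac12\sum_j\big(L^2\|\delta v_j\|^2-\|\delta d_j\|^2\big)+L\sum_j(d_j+d_{j-1})^\top\delta v_j.\end{aligned}\tag{5}$$
The following criterion is standard, cf. [12].

**Lemma 3.1.** *A finite family is interpolable if and only if $\Gamma\ge0$ for every cycle.*

*Proof:* By Rockafellar's theorem [10, Theorem 24.8], the cycle inequalities hold if and only if some closed proper convex function $F$ satisfies
$$Lv_j+d_j\in\partial F(Lv_j-d_j)\quad\text{for all }j.\tag{6}$$
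This is equivalent to $d_j=Lv_j-\operatorname{prox}_F(2Lv_j)$. Proximal maps are exactly the nonexpansive gradients of convex functions, and they are firmly nonexpansive [11]. Hence the maps $v\mapsto Lv-\operatorname{prox}_F(2Lv)$ are exactly the $L$-Lipschitz gradient maps. ∎

A filter with nonzero poles depends on the whole past. Nevertheless, a point-wise IQC cannot exploit the consistency of old samples with $\Delta$.

**Theorem 3.2.** *Consider a point-wise IQC for $\mathcal D_p(L)$ with memory $\nu$. Start (2) at any $\psi_0\in\mathcal R$ and apply interpolable data $(v_j,d_j)_{j=0}^{\nu}$. Then $q_\nu\ge0$.*

*Proof:* Write the minimal polynomial of $A_\Psi|_{\mathcal R}$ as $s^\nu\varphi(s)$, with $\varphi(0)\ne0$ and $\deg\varphi=l$. Fix $D\ge\max(2l,\dim\mathcal R)$ and consider
$$c(s)=\varphi(s)\sum_{j=0}^Dr_js^j=\sum_{j=0}^{D+l}c_js^j.$$
Each $c_j$ is a nonzero linear function of $r$, since it involves $r_j$ if $j\le D$ and $r_{j-l}$ if $j\ge l$. These functions are pairwise distinct. Indeed, for $j<j'$:

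- If $j'\le D$, then $r_{j'}$ occurs in $c_{j'}$ but not in $c_j$.
- If $j\ge l$, then $r_{j-l}$ occurs in $c_j$ but not in $c_{j'}$.
- Otherwise $j<l<j'-l$, and $r_j$ occurs in $c_j$ but not in $c_{j'}$.

We can thus choose $r$ so that the numbers $c_j$ are nonzero and distinct.

By reachability, $\psi_0=\sum_{j=0}^{D+l}A_\Psi^jB_\Psi\xi_j$ for some $\xi_j\in\mathbb R^{2p}$. Fix a unit vector $e\in\mathbb R^p$. Starting from the zero state, feed the filter with
$$\xi_j+t\,c_j\operatorname{col}(e,0),\qquad j=D+l,\dots,0.\tag{7}$$
It arrives at $\psi'=\psi_0+t\,c(A_\Psi)B_\Psi\operatorname{col}(e,0)$, and $A_\Psi^\nu\psi'=A_\Psi^\nu\psi_0$. If we now apply the given data, the state after $\nu$ further steps equals $\psi_\nu$ for every $t$.

It remains to show that (7) and the given data are jointly interpolable for large $t$. Cycles that avoid (7) satisfy $\Gamma\ge0$ by assumption. A cycle of length at least two that meets (7) has an increment $\delta v_j$ of order $t$, while all its $d$-components are independent of $t$. By (5), its $\Gamma$ is a quadratic polynomial in $t$ with positive leading coefficient. There are finitely many cycles, so Lemma 3.1 applies for large $t$. Definition 2.1 now gives $q_\nu\ge0$. ∎

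**Remark 3.3.** If $A_\Psi$ is invertible, then $\nu=0$. Such an IQC holds for all signals with $\|d_k\|\le L\|v_k\|$, however large the filter is.

## IV. Limits on the Verification of Detectability

The constants $C_\nu$ are increasing, and
$$C_0=1,\quad C_1=\sqrt3,\quad C_2=\sqrt5,\quad C_3=\sqrt7,\quad C_\nu=\cot\frac{\pi}{2\nu+2}\ \ (\nu\ge4).$$
The last identity follows from $\cot^2t\ge t^{-2}-1$. In particular, $C_\nu\sim2\nu/\pi$.

### A. Sinusoids that satisfy every point-wise IQC

Let $\zeta=e^{\mathrm i\omega}$ not be an eigenvalue of $A_\Psi$. For $a,b\in\mathbb C^p$, define
$$\hat\psi=(\zeta I-A_\Psi)^{-1}B_\Psi\operatorname{col}(a,b),\qquad \xi=\operatorname{col}(\hat\psi,a,b),$$
$$\Pi_\zeta(a,b):=q(\operatorname{Re}\xi)+q(\operatorname{Im}\xi).$$
This is a Hermitian form in $(a,b)$.

**Proposition 4.1.** *For a point-wise IQC for $\mathcal D_p(L)$ with memory $\nu$, we have $\Pi_\zeta(a,b)\ge0$ in each of the following cases:*

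1. *$L\|a\|\ge(8\nu+4)\|b\|$.*
2. *$L\|a\|\ge C_\nu\|b\|$ and the IQC is liftable.*
3. *$L\|a\|\ge C_\nu\|b\|$, $p\ge2$, and $a,b$ are multiples of $\operatorname{col}(1,-\mathrm i,0,\dots,0)$.*

*Proof:* We may assume $a\ne0$. For a phase $\vartheta$, consider the data
$$\big(\operatorname{Re}(as_j),\operatorname{Re}(bs_j)\big),\qquad s_j=e^{\mathrm i\vartheta}\zeta^j,\quad j=0,\dots,\nu.\tag{8}$$
The adjoined origin corresponds to $s=0$. The states $\operatorname{Re}(\hat\psi s_j)$ lie in $\mathcal R$ and solve (2). If (8) is interpolable for both $\vartheta$ and $\vartheta+\pi/2$, then adding the two conclusions of Theorem 3.2 gives $\Pi_\zeta(a,b)\ge0$.

*Cases 2 and 3.* We first show that the complex data $(as_j,bs_j)$ are interpolable in $\mathbb R^{2p}$. Along a cycle,
$$\Gamma=\operatorname{Re}(\lambda S),\qquad \lambda=(La+b)^*(La-b),\qquad S=\sum_j\bar s_j(s_j-s_{j-1}).$$
Since $\operatorname{Re}\lambda=L^2\|a\|^2-\|b\|^2$ and $|\operatorname{Im}\lambda|\le2L\|a\|\|b\|$, the number $\lambda$ lies in the closed sector of half-angle $2\operatorname{arccot}C_\nu$ about the positive real axis. It therefore suffices to prove, for $S\neq0$, that
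$$|\arg S|\le\frac\pi2-2\operatorname{arccot}C_\nu.\tag{9}$$

If the cycle avoids the origin, it has length $n\le\nu+1$, and $S=s^*(I-U)s$ with the cyclic shift $U$. Thus $S$ is a nonnegative combination of the numbers $1-e^{2\pi\mathrm il/n}$, which gives
$$|\arg S|\le\frac\pi2-\frac\pi n\le\frac\pi2-\frac{\pi}{\nu+1}.$$
If the cycle consists of the origin and $n+1\le\nu+1$ other points, then $S$ equals $n+1$ minus a sum of $n$ numbers of modulus one. Hence
$$|\arg S|\le\arcsin\frac n{n+1}=\frac\pi2-2\operatorname{arccot}\sqrt{2n+1}.$$
Both estimates imply (9).

Case 2 follows by applying Theorem 3.2 to the doubled IQC, which has the same memory. In Case 3, the data (8) are isometric to the complex data $(a_0s_j,b_0s_j)$, where $a_0,b_0\in\mathbb C$ are the two scalar factors. By what we have just shown, they are interpolable for every $\vartheta$.

*Case 1.* After multiplying $(a,b)$ by a nonzero scalar, we may assume $\|a\|=1$ and $a^\top a\ge0$. Write $a=a_1+\mathrm ia_2$ and $b=b_1+\mathrm ib_2$. Then $a_1^\top a_2=0$ and $\|a_1\|^2\ge1/2$.

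Modulo $\pi/2$, every nonzero difference of two points among $0,s_0,\dots,s_\nu$ has argument $\vartheta+l\omega/2$ for some $l\in\{0,\dots,2\nu\}$. Any $2\nu+1$ points on a circle of length $\pi/2$ leave a gap of length at least $2\eta$, where $\eta:=\pi/(8\nu+4)$. We can therefore choose $\vartheta$ so that all these arguments have distance at least $\eta$ from the multiples of $\pi/2$. The same then holds for $\vartheta+\pi/2$.

For either phase, write $s_j=\alpha_j+\mathrm i\beta_j$. Every difference satisfies $|\delta s|\le|\delta\alpha|/\sin\eta$. Hence all points lie on a graph $\beta=Y(\alpha)$, where $Y$ has Lipschitz constant $1/\sin\eta$. Along a cycle, the integrals $\int_{\alpha_{j-1}}^{\alpha_j}Y$ sum to zero. The error bound for the trapezoidal rule thus gives
$$|E|\le\frac{1}{4\sin\eta}\sum_j(\delta\alpha_j)^2,\qquad E:=\frac12\sum_j(\beta_j+\beta_{j-1})\,\delta\alpha_j.$$
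Since $v_j=a_1\alpha_j-a_2\beta_j$ and $d_j=b_1\alpha_j-b_2\beta_j$, summation by parts yields
$$\Big|\sum_j(d_j+d_{j-1})^\top\delta v_j\Big|=2\,|E|\,|b_1^\top a_2-b_2^\top a_1|\le2|E|\,\|b\|.$$
Moreover, $\|\delta v_j\|^2\ge(\delta\alpha_j)^2/2$ and $\|\delta d_j\|\le\|b\|\,|\delta\alpha_j|/\sin\eta$. With $t=\|b\|/(L\sin\eta)$, (5) gives
$$\Gamma\ge L^2\Big(\frac14-\frac{t^2}2-\frac t2\Big)\sum_j(\delta\alpha_j)^2.$$
Concavity of the sine on $[0,\pi/4]$ implies $\sin\eta\ge2\sqrt2/(8\nu+4)$. So $t\le1/(2\sqrt2)$, the bracket is positive, and (8) is interpolable for both phases. ∎

### B. Bound on the certified slope

Suppose that $(x,d)\mapsto f(x,0,d,\kappa(x))$ and $x\mapsto g(x,0)$ are differentiable at the origin, with Jacobians $(A_0,B_d)$ and $C_v$. Define
$$G(\zeta)=C_v(\zeta I-A_0)^{-1}B_d.$$
If $A_0$ is Schur, the small-gain theorem covers this linearized loop for $L\|G\|_\infty<1$. The product $L\|G\|_\infty$ therefore measures what an IQC gains over the small-gain test.

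**Theorem 4.2.** *Under this differentiability assumption, let a point-wise IQC for $\mathcal D_p(L)$ with memory $\nu$ certify robust detectability. Then $A_0$ is Schur and*
$$L\|G\|_\infty\le8\nu+4.$$
*If the IQC is liftable, or if $p\ge2$ and $G$ is a scalar transfer function times $I_p$, then*
$$L\|G\|_\infty\le C_\nu.$$

*Proof:* In (4), set $\tilde\theta=\theta$, $\hat x=x$, $\tilde d=d$ and $w=\tilde w=0$. Let $X\succ0$ be the diagonal block of $P-\operatorname{diag}(0,\rho^{-2}Z)$ belonging to $\theta$. We obtain
$$\|\theta^+\|_X^2-\rho^2\|\theta\|_X^2+q(\psi,v,d)\le0.\tag{10}$$
Replace $(\theta,d)$ by $t(\theta,d)$, divide by $t^2$ and let $t\to0$. This shows that (10) holds for the linearized loop and all $(\theta,d)$. For $d\equiv0$ and $\psi_0=0$ we have $q_k\ge0$, because $0\in\mathcal D_p(L)$. Hence $A_0$ is Schur.

Take $|\zeta|=1$ outside the spectrum of $A_\Psi$, and $b$ with $a:=G(\zeta)b\ne0$. Under the input $b$, the complex state $\hat\theta=\operatorname{col}((\zeta I-A_0)^{-1}B_db,\hat\psi)$ has successor $\zeta\hat\theta$. Adding (10) for its real and imaginary parts gives
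$$\Pi_\zeta(a,b)\le-(1-\rho^2)\|\hat\theta\|_X^2<0.$$
Proposition 4.1 now bounds $L\|G(\zeta)b\|/\|b\|$ as claimed. When $G$ is a multiple of $I_p$, it suffices to use $b=\operatorname{col}(1,-\mathrm i,0,\dots,0)$. Continuity covers the finitely many excluded values of $\zeta$. ∎

**Remark 4.3.** For the numerical example of [1], centering the slope interval gives $L=1/8$ and $G(\zeta)=-\zeta/(\zeta^2-1.625\zeta+0.81)$. Thus $L\|G\|_\infty\approx1.53>C_0$. Static multipliers for a scalar uncertainty are liftable by the S-lemma, so Theorem 4.2 explains the infeasibility reported there for such multipliers.

## V. Limits on Estimator-based Robust Stabilization

One might hope to avoid Theorem 4.2 by changing the controller, the estimator or the Lyapunov function. We now allow all three changes for the linear plant
$$x^+=Ax+B_dd+B_uu,\qquad v=C_vx,\qquad y=C_yx+D_dd,\qquad x_0=0.\tag{11}$$
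A *causal feedback* is a sequence of Borel maps $u_k=K_k(y_0,\dots,y_{k-1})$. This includes any measurable MHE scheme that uses past outputs, of any horizon, followed by $\kappa$. Put $s=\operatorname{col}(x,u)$.

Let $\gamma_\star$ be the infimum of the $\ell_2$-gain from $d$ to $v$ over all *linear* causal feedbacks for which $d\mapsto s$ is bounded on $\ell_2$. Thus $1/\gamma_\star$ is the margin of the best linear small-gain design.

For Schur $A_\Psi$, we say that the IQC *certifies* a feedback if there is $\varepsilon>0$ such that every finitely supported $d$ produces $s\in\ell_2$ with
$$J(d,s):=\sum_{k\ge0}\big(q_k+\varepsilon\|s_k\|^2\big)\le0,\qquad\psi_0=0.\tag{12}$$

**Remark 5.1.** Condition (12) covers multi-step Lyapunov arguments of the kind used for MHE. Suppose that, for arbitrary $d$ and all $k\ge1$,
$$V_k\le\mu V_{k-N}-\sum_{j=1}^N\rho^{2j-2}q_{k-j},$$
where $0\le\mu<1$, $V_0=0$, $V_k\ge c\|s_k\|^2$ with $c>0$, and terms with negative index vanish. Since $0\in\mathcal D_p(L)$, the partial sums of $q_k$ are bounded below by a negative constant times $\|d\|(\|d\|+\|s\|)$, with $s$ truncated accordingly. Summing over $k$ therefore gives first $s\in\ell_2$ and then (12). The function $V$ need not be quadratic.

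**Theorem 5.2.** *Let a point-wise IQC for $\mathcal D_p(L)$ with memory $\nu$ and Schur $A_\Psi$ certify some causal feedback for (11). Then $L\gamma_\star\le8\nu+4$. If the IQC is liftable, then $L\gamma_\star\le C_\nu$.*

*Proof:* We first replace the feedback by a linear one. This is in the spirit of the results on nonlinear and time-varying controllers in [16], [17], but we do not assume that $J$ is concave in $d$.

Regard $J$ as a bounded quadratic form on all pairs $(d,s)\in\ell_2\times\ell_2$, with $v=C_vx$. Since $0\in\mathcal D_p(L)$, we have $J(0,s)\ge\varepsilon\|s\|^2$. Hence $J$ is convex in $s$, and for some $c>0$,
$$J(d,s)\ge\tfrac\varepsilon2\|s\|^2-c\|d\|^2.\tag{13}$$

Let $y^\circ$ be the output produced by $d$ when $u=0$. The difference $y_k-y_k^\circ$ is linear in $u_0,\dots,u_{k-1}$. By induction, a causal feedback makes $u_k$ a Borel function of $y^\circ_{<k}:=(y_0^\circ,\dots,y_{k-1}^\circ)$. Conversely, any law in which $u_k$ is linear in $y^\circ_{<k}$ is a linear causal feedback.

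*Step 1: inputs supported in $[0,N-1]$.* Call a linear map $T:d\mapsto s\in\ell_2$ on these inputs *admissible* if it satisfies (11) and each $u_k$ is linear in $y^\circ_{<k}$. The admissible maps form an affine set. Let $J_T$ be the symmetric matrix of $d\mapsto J(d,Td)$.

Take $d$ centered Gaussian with covariance $\Sigma\succ0$, and let $s$ be the response under the certified feedback. It is square integrable by (12) and (13). Let $T=\mathbb E[sd^\top]\Sigma^{-1}$, so that $Td$ is the orthogonal projection of $s$ onto the linear functions of $d$. This projection preserves (11). Any linear function of $d$ that is orthogonal to $y^\circ_{<k}$ is independent of it, and hence orthogonal to $u_k$. Thus $T$ is admissible. Since $s-Td$ is orthogonal to $d$,
$$\operatorname{tr}(\Sigma J_T)=\mathbb EJ(d,s)-\mathbb EJ(0,s-Td)\le0.\tag{14}$$

The set $\{H:H\succeq J_T\text{ for some admissible }T\}$ is convex. Suppose that it does not meet $\{H:H\prec I/N\}$. Separation then gives $\Sigma\succeq0$ of trace one with $\operatorname{tr}(\Sigma J_T)\ge1/N$ for all admissible $T$. As $J_T\succeq-cI$, the matrix $\Sigma+tI$ contradicts (14) for small $t>0$. So there is an admissible $T_N$ with $J_{T_N}\preceq I/N$. By (13), the norms $\|T_N\|$ are uniformly bounded.

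*Step 2: averaging over time.* Extend $T_N$ to $\ell_2$ by ignoring inputs after time $N-1$. With the right shift $S$, put
$$\overline T_N=\frac1N\sum_{j=0}^{N-1}(S^*)^jT_NS^j.$$
A subsequence converges in the weak operator topology to a bounded operator $T$.

Fix $d$ supported in $[0,l]$. For $j<N-l$, the sequence $s^{(j)}=(S^*)^jT_NS^jd$ satisfies $S^js^{(j)}=T_NS^jd$ by causality. It therefore has three properties:

- It solves (11) with input $d$.
- Its component $u_k$ vanishes if $y^\circ_{<k}=0$.
- It satisfies $J(d,s^{(j)})\le\|d\|^2/N$.

The other $l$ terms contribute $O(1/N)$ to $\overline T_Nd$. Hence $Td$ has the first two properties. By convexity and weak lower semicontinuity, $J(d,Td)\le0$. Shifting the summation index gives $\overline T_NSd-S\overline T_Nd\to0$, so $TS=ST$. By linearity, the second property means that $u_k$ is a linear function of $y^\circ_{<k}$. Thus $T$ is the closed-loop map of a linear causal feedback.

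*Step 3: frequency domain.* Being bounded and shift invariant, $T$ has a bounded transfer function $T(\zeta)$. Let $G_T$ be the corresponding transfer function from $d$ to $v$. The inequality $J(d,Td)\le0$ and Parseval's identity give
$$\Pi_\zeta(G_T(\zeta)b,b)+\varepsilon\|T(\zeta)b\|^2\le0$$
for almost all $\zeta$ and all $b$. Hence $\Pi_\zeta(G_T(\zeta)b,b)<0$ whenever $G_T(\zeta)b\ne0$. Proposition 4.1 bounds $L\|G_T\|_\infty$, and $\gamma_\star\le\|G_T\|_\infty$. ∎

## VI. Extremal Example

By rescaling $d$, we take $L=1$. For $\omega\in(0,\pi)$, $\gamma>0$ and small $\varepsilon>0$, consider the oscillator
$$x^+=e^{\mathrm i\omega}\big((1-\varepsilon)x+2\mathrm i\varepsilon\gamma d\big),\qquad v=\operatorname{Re}x,\qquad x\in\mathbb C^p.\tag{15}$$
It has two real states per channel, and its transfer matrix is
$$G(\zeta)=\mathrm i\varepsilon\gamma\left(\frac{e^{\mathrm i\omega}}{\zeta-(1-\varepsilon)e^{\mathrm i\omega}}-\frac{e^{-\mathrm i\omega}}{\zeta-(1-\varepsilon)e^{-\mathrm i\omega}}\right)I_p.$$
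Each of the two terms has peak modulus $\gamma$, and at each frequency at least one is $O(\varepsilon)$. Hence $\|G\|_\infty\to\gamma$ as $\varepsilon\to0$.

By an *oscillator plant* we mean any system
$$x^+=Ax+B_dd+B_uu+B_ww,\quad v=C_vx,\quad y=C_yx+D_ww,\quad\kappa(\hat x)=KC_y\hat x$$
for which $(A+B_uKC_y,B_d,C_v)$ is the real form of (15). This includes any linear state feedback producing (15) when $C_y=I$, and arbitrary measurements when $K=0$.

The following lemma is proved in the Appendix.

**Lemma 6.1.** *Let $\nu\ge1$, $W\in\mathbb R^{(\nu+1)\times(\nu+1)}$ and $m=\sum_{j,l}W_{jl}e^{\mathrm i(j-l)\omega}\neq0$. Suppose that*
$$0<\arg m<\frac\pi2,\qquad \arg m+2\operatorname{arccot}\gamma>\frac\pi2,\tag{16}$$
*and that, for some $\tau>0$,*
$$r^\top Wr>\tau(r_0^2-r_\nu^2)\quad\text{for all }r\ne0.\tag{17}$$
*Then, for all sufficiently small $\varepsilon$ and all $\rho<1$ sufficiently close to $1$ (depending on $\varepsilon$), every oscillator plant satisfies the conditions of Definition 2.2 with the form (3) and $Z=0$.*

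**Theorem 6.2.** *For all $\nu,p\ge1$ and $\gamma_0<C_\nu$, there is an oscillator plant with $L\|G\|_\infty>\gamma_0$ whose robust detectability is certified by a liftable point-wise IQC of memory $\nu$. For $\nu\ge1$, the constant $C_\nu$ cannot be lowered in Theorem 4.2 or in Theorem 5.2.*

*Proof:* First let $W$ have entries $W_{jj}=1$ and $W_{j,j+1}=-1$, and zeros elsewhere. Then (3) is the sum $\Gamma$ for the cycle through the $\nu+1$ samples and the origin. We have $m=\nu+1-\nu e^{-\mathrm i\omega}$. For $\cos\omega=\nu/(\nu+1)$,
$$\arg m=\arcsin\frac\nu{\nu+1}=\frac\pi2-2\operatorname{arccot}\sqrt{2\nu+1}.$$
So (16) holds for every $\gamma<\sqrt{2\nu+1}$.

For $\nu\ge2$, we may also set $W_{\nu0}=-1$. Then (3) is the sum $\Gamma$ for the cycle through the samples alone. For $\omega=2\pi/(\nu+1)$ we get $m=(\nu+1)(1-e^{-\mathrm i\omega})$, whose argument is $\pi/2-\pi/(\nu+1)$. So (16) holds for every $\gamma<\cot(\pi/(2\nu+2))$.

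By Lemma 3.1, both forms are point-wise IQCs in every dimension. Both matrices have positive semidefinite symmetric part. Adding a small positive multiple of $I$ preserves validity and (16), and ensures (17) for small $\tau$. Now apply Lemma 6.1 with a positive $\gamma\in(\gamma_0,C_\nu)$ and small $\varepsilon$.

For Theorem 5.2, take $B_u=0$ and $u=0$, so that $\gamma_\star=\|G\|_\infty$. Summing inequality (19) of the Appendix gives (12). ∎

We finally compare with the finite-horizon IQCs of [1, Remark 3.2]. Let $0<\sigma\le\rho^2$, $a_k=v_k+d_k$, $b_k=v_k-d_k$ and $b_{-1}=0$. The weighted off-by-one IQC of [18] states that, for every $\Delta\in\mathcal D_p(1)$,
$$\sum_{k=0}^n\rho^{-2k}\,a_k^\top(b_k-\sigma b_{k-1})\ge0\qquad\text{for all }n.\tag{18}$$
Indeed, normalize $F$ in (6) so that $F\ge F(0)=0$. Then $a_k^\top(b_k-\sigma b_{k-1})\ge F(b_k)-\sigma F(b_{k-1})$, and (18) follows by summation. This IQC uses one delay and has zero terminal cost.

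**Corollary 6.3.** *For every integer $N\ge5$ and every $p\ge1$, there is an oscillator plant with $\omega=2\pi/N$ and the following properties.*

1. *The one-delay IQC (18) certifies robust detectability.*
2. *So does a point-wise IQC of memory $N-1$.*
3. *If $p\ge2$, no point-wise IQC for $\mathcal D_p(1)$ of smaller memory does so.*
4. *If $p=1$, no liftable one of smaller memory does so, and every certifying point-wise IQC satisfies $8\nu+4>C_{N-2}$.*

*Proof:* Choose $\gamma$ with $C_{N-2}<\gamma<C_{N-1}=\cot(\pi/(2N))$. The form in (18) is (3) with
$$W=\begin{pmatrix}1&-\sigma\\0&0\end{pmatrix}.$$
It satisfies (17) with $\tau=1/2$. As $\sigma\to1$, the argument of $m=1-\sigma e^{-\mathrm i\omega}$ tends to $\pi/2-\pi/N$, so (16) holds for some $\sigma<1$. Lemma 6.1, with $\rho^2\ge\sigma$, proves the first claim for small $\varepsilon$. The second follows from the proof of Theorem 6.2. For small $\varepsilon$ we also have $\|G\|_\infty>C_{N-2}$, and Theorem 4.2 gives the remaining claims. ∎

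Since $C_{N-2}\to\infty$, the point-wise filter order needed to match a one-delay finite-horizon IQC is unbounded. This is already so for plants with two states and a scalar uncertainty.

## VII. Conclusion

For slope-restricted gradient uncertainties, the margin certified by a point-wise IQC exceeds the small-gain margin by a factor that grows at most linearly with the filter memory. Among liftable IQCs of memory $\nu\ge1$, the best factor is exactly $C_\nu$. For linear plants and stable filters, nonlinear estimators and non-quadratic Lyapunov functions do not remove this bound. Finite-horizon IQCs are not subject to it, so the restriction anticipated in [1, Remark 3.2] is already substantial for static nonlinearities. For a scalar uncertainty and IQCs that are not liftable, we have only located the best factor between $C_\nu$ and $8\nu+4$. Its exact value remains open.

## Appendix

*Proof of Lemma 6.1:* We first construct a storage function for (15), and then the weights in (4).

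*Step 1: storage function.* It suffices to treat $p=1$ and sum over the channels. In this step, $v_j,d_j$ denote the samples at lag $j$. Thus $\psi=(v_j,d_j)_{j=1}^\nu$ and $z=(v_j,d_j)_{j=0}^\nu$. Put $\zeta=e^{\mathrm i\omega}$, $\lambda=1+\mathrm i/\gamma$ and
$$e_j=v_j-\operatorname{Re}(\zeta^{-j}x),\qquad r_j=d_j-\gamma^{-1}\operatorname{Im}(\zeta^{-j}x).$$
Then $e_0=0$, and $(x,e_1,\dots,e_\nu,r_0,\dots,r_\nu)$ are coordinates for $(\theta,d)$. At $\varepsilon=0$ the dynamics are
$$x^+=\zeta x,\qquad e_j^+=e_{j-1},\qquad r_j^+=r_{j-1}\qquad(1\le j\le\nu).$$

Write $\simeq$ for equality up to an increment $V_1^+-V_1$ along these dynamics, where $V_1$ is a quadratic form in $\theta$ that vanishes for $x=0$. For every $\alpha\in\mathbb C$,
$$\operatorname{Re}(\alpha x^2)\simeq0,\qquad r_j\operatorname{Re}(\alpha x)\simeq r_0\operatorname{Re}(\alpha\zeta^jx).$$
The first relation holds because $\zeta^2\ne1$. The second follows by induction, since the increment of $r_j\operatorname{Re}(\alpha x)$ is $r_{j-1}\operatorname{Re}(\alpha\zeta x)-r_j\operatorname{Re}(\alpha x)$.

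Now insert
$$v_j+d_j=\operatorname{Re}(\bar\lambda\zeta^{-j}x)+e_j+r_j,\qquad v_l-d_l=\operatorname{Re}(\lambda\zeta^{-l}x)+e_l-r_l$$
into (3). This gives
$$q\simeq\tfrac12\operatorname{Re}(m\lambda^2)|x|^2-2\operatorname{Im}(m\lambda)\,r_0\operatorname{Im}x-r^\top Wr+q_e,$$
where every term of $q_e$ contains a factor $e_j$. By (16), $\operatorname{Re}(m\lambda^2)<0$ and $c:=\operatorname{Im}(m\lambda)/(2\gamma)>0$. Along (15),
$$\varepsilon^{-1}\big(|x^+|^2-|x|^2\big)=-2\operatorname{Re}(x^2)+4\gamma r_0\operatorname{Im}x+O(\varepsilon),$$
where $O(\varepsilon)$ denotes a quadratic form with coefficients of that order. Multiplied by $c$, this cancels the term $r_0\operatorname{Im}x$ in $q$.

Consequently, there is a form $V_1$, independent of $\varepsilon$ and vanishing for $x=0$, such that
$$V=\frac c\varepsilon|x|^2+V_1+\tau\sum_{j=1}^\nu r_j^2+t\sum_{j=1}^\nu(\nu+1-j)e_j^2$$
satisfies, for each fixed $t>0$,
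$$V^+-V+q=\tfrac12\operatorname{Re}(m\lambda^2)|x|^2-r^\top Wr+\tau(r_0^2-r_\nu^2)-t\|e\|^2+q_e+O(\varepsilon).$$
By (17), the right side without its last term is negative definite on the subspace $e=0$. It is therefore negative definite for a sufficiently large $t$, which we fix. For small $\varepsilon$, the whole right side is then negative definite. Moreover, $V$ is positive definite on the subspace $x=0$, and hence everywhere for small $\varepsilon$. Writing $V=\|\theta\|_X^2$, we obtain $\eta>0$ such that, for all $\rho$ close to $1$,
$$\|\theta^+\|_X^2-\rho^2\|\theta\|_X^2+q\le-2\eta\big(\|\theta\|^2+\|d\|^2\big).\tag{19}$$

*Step 2: detectability.* Let $\theta^+=\mathcal A\theta+\mathcal Bd$ describe (15) together with the filter. The matrix $\mathcal A$ is Schur, and we take $\rho$ larger than its spectral radius. Put $\xi=\operatorname{col}(w,w-\tilde w,y-\tilde y,\hat x-\tilde x)$. For an oscillator plant, both $C_y(x-\tilde x)$ and $C_y(\hat x-x)$ are linear functions of $\xi$. Hence there are matrices $E_1,E_2$ with
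$$\theta^+=\mathcal A\theta+\mathcal Bd+E_1\xi,\qquad \theta^+-\tilde\theta^+=\mathcal A(\theta-\tilde\theta)+\mathcal B(d-\tilde d)+E_2\xi.$$
By (19) and Young's inequality, there is $c'>0$ such that
$$\|\theta^+\|_X^2\le\rho^2\|\theta\|_X^2-q-\eta\|d\|^2+c'\|\xi\|^2.$$
A sufficiently small multiple $Y\succ0$ of a strict Lyapunov matrix for $\mathcal A/\rho$ satisfies
$$\|\theta^+-\tilde\theta^+\|_Y^2\le\rho^2\|\theta-\tilde\theta\|_Y^2+2\|d\|^2+2\|\tilde d\|^2+\|\xi\|^2.$$
Add $\eta/4$ times the second inequality to the first. This gives (4) with $P=\operatorname{diag}(\eta Y/4,X)$, with $\|z\|_{\widehat M}^2=\eta\|d\|^2/2$, and with $Q,Q_0,R,R_0$ equal to $(c'+\eta/4)I$. ∎

## References

[1] Y. Guo and S. Streif, "MHE in output feedback control of uncertain nonlinear systems via IQCs (extended version)," arXiv:2511.03221, 2025.

[2] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

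[3] M. M. Morato, T. Holicki, and C. W. Scherer, "Stabilizing model predictive control synthesis using integral quadratic constraints and full-block multipliers," *Int. J. Robust Nonlinear Control*, 2023.

[4] C. W. Scherer, "Dissipativity and integral quadratic constraints: Tailored computational robustness tests for complex interconnections," *IEEE Control Syst. Mag.*, vol. 42, 2022.

[5] S. Wang, J. Carrasco, and W. P. Heath, "Phase limitations of Zames–Falb multipliers," arXiv:1704.02484, 2017.

[6] J. Zhang, J. Carrasco, and W. P. Heath, "Duality bounds for discrete-time Zames–Falb multipliers," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[7] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[8] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails," arXiv:2607.23599, 2026.

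[9] B. Van Scoy and L. Lessard, "Absolute stability via lifting and interpolation," arXiv:2209.06412, 2022.

[10] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[11] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, 1965.

[12] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[13] E. Asplund, "A monotone convergence theorem for sequences of nonlinear mappings," *Proc. Sympos. Pure Math.*, vol. 18, 1970.

[14] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[15] C. W. Scherer, "Robust exponential stability and invariance guarantees with general dynamic O'Shea–Zames–Falb multipliers," *IFAC-PapersOnLine*, 2023.

[16] P. P. Khargonekar and K. R. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Syst. Control Lett.*, vol. 6, 1986.

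[17] J. S. Shamma and M. A. Dahleh, "Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[18] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.
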